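# Elicitation and Identification of Learning Rules without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rules are maps from data to sets of fitted parameters, such as least squares, robust regression or k-means. We ask which of them minimize an empirical risk, convex or not. Our rules act on finite weighted samples in every parameter dimension, and each observation sees the parameter through a linear map into $\mathbb R^k$. Under a well-posedness assumption, we show that a rule is equivariant, respects pooling of samples, has a closed graph, and is stable if and only if it minimizes the risk of a continuous scoring function or solves a paramonotone estimating equation. The first alternative holds whenever $k=1$, and it holds for every $k$ as soon as a single solution set is non-convex. The scoring function is then unique up to scale and offset. We show that stability cannot be omitted, and we specialize the result to support vector machines and regression M-estimators.

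**Keywords:** Elicitation, scoring function, identification function, empirical risk minimization, non-convex loss, equivariance.

## 1. Introduction

A learning rule turns a sample into a set of fitted parameters. Least squares, regression with the Cauchy loss, k-means, and idealized neural network training all do so by minimizing a sum with one term per observation. Other rules are defined by equations or multi-stage procedures, and they may or may not admit such a description. Can one tell from the behaviour of a rule whether it performs empirical risk minimization (ERM)?

For rules that return one real number, this is the problem of elicitability. Building on Osband (1985), Lambert et al. (2008), and later work of Lambert, Steinwart, Pasin, Williamson, and Zhang (2014) showed that for continuous, strictly locally non-constant properties, convex level sets, identifiability, and elicitability are equivalent. Their motivation was to delimit what ERM can learn. Learning algorithms, however, fit many parameters, and the equivalence already fails for two. For instance, Fissler and Hoga (2022) exhibit identifiable pairs of risk measures that are not elicitable; see Frongillo and Kash (2021) for the wider context. Non-convex problems add a further obstacle. Their solutions jump and tie, and first-order conditions do not determine them, so one cannot obtain the scoring function by integrating an identification function.

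We show that a characterization becomes possible once the rule is also allowed to do regression, that is, once different observations may depend on the parameter through different linear maps. For well-posed rules satisfying four axioms, non-convexity turns out to force elicitability: *one non-convex solution set implies that the rule is ERM on all samples*. The remaining rules solve monotone estimating equations, and for real-valued predictions they are ERM too.

The closest statistical results take a different starting point. Barczy and Páles (2024) axiomatize one-dimensional Z-estimators and mention the multidimensional case as a direction for research. Finocchiaro and Frongillo (2018) construct convex losses for real-valued properties on finite outcome spaces. Dimitriadis et al. (2024) and Navas (2026) assume that a risk is minimized and determine which losses suit a given target. Csiszár (1991) derives additive criteria for linear inverse problems from axioms that include locality.

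Our first three axioms are modelled on the characterizations of scoring rules in voting by Young (1975) and Myerson (1995). The use of a cyclic symmetry to pass from pairwise comparisons to scores also comes from there. Those theorems concern finitely many alternatives. Gilboa and Schmeidler (2003) allow infinitely many, but they observe a complete ranking and impose a diversity condition, whereas we observe only the selected parameters. Finally, building a Boolean switch from one non-convex instance is an idea from constraint satisfaction, and our dichotomy resembles that of Thapper and Živný (2016).

We describe the result and its proof informally in §2. In §3 we verify the axioms for rules given by scoring or identification functions, and in §4 we state the converse. Examples follow in §5, and §6 examines the stability axiom. Appendices A–E contain the proofs.

## 2. Informal Description of the Characterization and its Proof

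Let us fix $k\ge1$ and a non-empty set $Y$ of labels. An *observation* in dimension $d\ge 1$ is a pair $(X,y)$, where $X:\mathbb R^d\to\mathbb R^k$ is linear and $y\in Y$. The parameter $\beta\in\mathbb R^d$ makes the prediction $X\beta$. A *sample* is a finitely supported measure
$$P=\sum_{i=1}^m p_i\,\delta_{(X_i,y_i)},\qquad p_i\ge0 .$$
We write $P_n\to P$ if these samples have representations with the same $m$ and the same labels in which the weights and matrices converge. For a linear $g:\mathbb R^{d'}\to\mathbb R^d$, the sample $P\circ g$ arises by replacing each $X_i$ by $X_ig$.

A *rule* $A$ assigns to every sample, in every dimension $d$, a possibly empty set $A(P)\subset\mathbb R^d$. A scoring function $S:\mathbb R^k\times Y\to\mathbb R$ defines the rule
$$A_S(P):=\arg\min_\beta R_{S,P}(\beta),\qquad R_{S,P}(\beta):=\sum_i p_iS(X_i\beta,y_i).$$
We call $S$ continuous if every $S(\cdot,y)$ is continuous. Similarly, an identification function $V$ whose values $V(t,y)$ are non-empty convex subsets of $\mathbb R^k$ defines
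$$Z_V(P):=\{\beta:0\in F_P(\beta)\},\qquad F_P(\beta):=\sum_ip_iX_i^{\top}V(X_i\beta,y_i).$$

**Definition 1** *We consider the following axioms for a rule $A$.*

**(E) Equivariance.** *$A(P\circ g)=g^{-1}(A(P))$ for all surjective linear $g$.*

**(P) Pooling.** *If $A(P)\cap A(Q)\neq\emptyset$, then $A(aP+bQ)=A(P)\cap A(Q)$ for all $a,b>0$.*

**(C) Closed graph.** *If $P_n\to P$, $\beta_n\in A(P_n)$, and $\beta_n\to\beta$, then $\beta\in A(P)$.*

**(S) Stability.** *Let $\beta\in A(Q)$, $\beta'\notin A(Q)$, $P_n\to P$, and $P_n'\to P+Q$. Then there are no samples $B_n$ with $\beta\in A(B_n+P_n)$ and $\beta'\in A(B_n+P_n')$ for all $n$.*

Axiom (E) says that the fit does not depend on how the linear model is parametrized. Axiom (P) is the set-valued form of convex level sets. To understand (S), suppose that the rule selects $\beta$ and that new data $Q$ confirm this choice. By (P), adding $Q$ cannot make the rule switch to a $\beta'$ that $Q$ rejects. Stability demands that this survive a vanishing perturbation of a fixed number of observations, whatever the remaining data $B_n$ are.

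We also assume that the rule is *well-posed*: it can be regularized so that solutions exist and stay bounded. Our main result, which is made precise in Corollary 8, is the following.

**Theorem 2** *A well-posed rule satisfies (E), (P), (C), and (S) if and only if it is $A_S$ for a continuous $S$ or $Z_V$ for a paramonotone $V$. It is of the first kind if $k=1$ or if one of its solution sets is not convex.*

Let us outline the proof. If the rule could be asked to choose between just two parameters, we could extract a pairwise comparison $\varphi(a,b,y)$ of predictions. A cyclically symmetric choice among three parameters would then show that $\varphi(a,b,y)=S(b,y)-S(a,y)$. A linear parameter space offers no such choices, so we have to construct them.

By (E) and (P), solution sets can be multiplied, intersected, and transformed. Starting from one non-convex set, these operations yield a *switch*, that is, a symmetric sample whose solutions project onto exactly two, or exactly three, points. A heavily weighted switch makes the rule choose approximately among these points. Stability shows that the approximate choices are compatible with each other. They therefore define a complete order on samples, and this order is represented by a continuous linear $\varphi$.

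If there is no non-convex set to start from, we separate convex sets of samples, as Steinwart et al. (2014) do. Symmetry then shows that the separating functional is the support function of a monotone operator.

## 3. From Scoring and Identification Functions to Rules

We first specify the identification functions that occur. The last notion below is standard for variational inequalities, see Iusem (1998).

**Definition 3** *An identification function $V$ is* monotone *if its values are non-empty, compact, and convex, each $V(\cdot,y)$ is locally bounded and has a closed graph, and*
$$\langle v-w,a-b\rangle\ge0\qquad\text{for all } v\in V(a,y),\ w\in V(b,y).$$
*It is* paramonotone *if, in addition, equality implies $v\in V(b,y)$.*

Subdifferentials of finite convex functions are paramonotone, and so are continuous strictly monotone maps.

**Theorem 4** *If $S$ is continuous and $V$ is paramonotone, then $A_S$ and $Z_V$ satisfy (E), (P), (C), and (S). Moreover, all sets $Z_V(P)$ are convex.*

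The converse requires an assumption that excludes, for example, the rule that never selects anything. We write $\pi_j$ for the $j$th coordinate.

**Definition 5** *A rule is* well-posed *if there is a one-dimensional sample $N$, called the* anchor, *with $A(N)=\{1\}$ and the following property. For every $d$ and every convergent sequence $(P_n)$ in dimension $d$, the sets*
$$A\Bigl(P_n+\sum_{j=1}^d c_j\,N\circ\pi_j\Bigr),\qquad n\ge1,\quad c_1,\dots,c_d\ge1,$$
*are non-empty and have a bounded union. A sample is* anchored *if it equals $P+c\sum_jN\circ u_j$ for a sample $P$, some $c>0$, and a basis $(u_j)$ of linear forms.*

For example, let $S\ge0$ be continuous, and suppose that some one-dimensional sample has a coercive risk with a unique, non-zero minimizer. After rescaling, this minimizer is $1$, and we take the sample as $N$. Solutions of the problems above then exist, and comparing them with $\mathbf 1=(1,\dots,1)$ gives
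$$\sum_j\bigl(R_{S,N}(\beta_j)-R_{S,N}(1)\bigr)\le \sup_n R_{S,P_n}(\mathbf 1).$$
Hence $A_S$ is well-posed. This covers the least squares, pinball, hinge, logistic, Cauchy, and k-means losses. It covers *every* continuous $S\geq 0$ once we add a label with loss $|t-t_0|^2$, where $t_0\ne0$.

## 4. Existence of Scoring and Identification Functions for a Rule

We write $A\subset A'$ if $A(P)\subset A'(P)$ for all $P$. The following theorem is the core of the paper.

**Theorem 6** *Let $A$ be well-posed and satisfy (E), (P), (C), and (S). Assume that $A(P)$ is non-convex for some anchored $P$. Then $A=A_S$ for a continuous $S$. Moreover, every continuous $S'$ with $A\subset A_{S'}$ has the form*
$$S'(t,y)=aS(t,y)+\kappa(y),\qquad a\ge0. \tag{1}$$

The complementary case does not need stability.

**Theorem 7** *Let $A$ be well-posed and satisfy (E), (P), and (C). Assume that $A(P)$ is convex for all anchored $P$. Then $A=Z_V$ for a paramonotone $V$, and if $k=1$, then $A=A_S$ for a convex $S$. Moreover, every continuous $S'$ with $A\subset A_{S'}$ is convex in $t$ and satisfies $\partial_tS'=aV$ for some $a\ge0$.*

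Combining Theorems 4, 6, and 7, we obtain our main result.

**Corollary 8** *For a well-posed rule $A$, the following statements are equivalent:*

*i) $A$ satisfies (E), (P), (C), and (S).*

*ii) $A=A_S$ for a continuous $S$, or $A=Z_V$ for a paramonotone $V$.*

*If $k=1$, or if some $A(P)$ is not convex, they are also equivalent to:*

*iii) $A=A_S$ for a continuous $S$.*

*Whenever iii) holds, every continuous $S'$ with $A\subset A_{S'}$ has the form (1), and $A=A_{S'}$ if and only if $a>0$.*

A real-valued property determines its scoring function only up to a weight function, see Steinwart et al. (2014, Corollary 9). A rule also determines the weight, up to a constant.

## 5. Examples

Let us first see that the second alternative is needed for every $k\ge2$. Take $Y=\mathbb R^k$ and $V(t,y)=\{H(t-y)\}$, where $H+H^\top$ is positive definite and $H\ne H^\top$. This $V$ is paramonotone. For a unit vector $e$, the single observation $(\beta\mapsto\beta e,\,e)$ is an anchor. Indeed, the equations in Definition 5 are then affine and uniformly strongly monotone, and their values at $\mathbf 1$ are bounded. Since $V$ is not a gradient, Theorem 7 shows that $Z_V$ is not $A_S$ for any continuous $S$. Estimators based on monotone equations are studied by Juditsky and Nemirovski (2019).

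By Corollary 8, no well-posed extension of this rule to further labels can satisfy the axioms and have a non-convex solution set. In this sense it cannot be combined with a non-convex penalty.

The linearity of $X$ does not confine us to linear predictors. We may let $t\in\mathbb R^k$ be the parameter of an arbitrary model, for example a list of cluster centres or the weights of a network, and let the label contain both input and output. The maps $X$ then express weight sharing, linear constraints, or dependence on covariates. Taking $X=\mathrm{id}$ throughout recovers a set-valued property of the label distribution, and we say that the rule *extends* this property. Corollary 8 and the remark after Definition 5 immediately give the following.

**Corollary 9** *Let $T$ assign a subset of $\mathbb R^k$ to each finitely supported distribution on $Y$. Assume that $k=1$ or that $T$ has a non-convex value. If some well-posed rule satisfying (E), (P), (C), and (S) on a label set $Y'\supset Y$ extends $T$, then $T$ is elicited by a continuous scoring function. Conversely, every property elicited by a continuous non-negative scoring function has such an extension.*

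Quadratic regularization can be supplied as data. For $k=1$, reserve a label $*$, and let $\Lambda(P):=\sum_{y_i=*}p_iX_i^\top X_i$. The next result recovers the support vector machines of Steinwart and Christmann (2008) on finite-dimensional feature spaces, with losses that need not be convex.

**Corollary 10** *Let $k=1$, and let $A$ be well-posed and satisfy (E), (P), (C), and (S). Assume that $A(P)$ depends on the observations labelled $*$ only through $\Lambda(P)$, and that $A(\delta_{(1,*)})=\{0\}$. Then, for some continuous $S$,*
$$A(P)=\arg\min_\beta\ \sum_{y_i\neq *}p_iS(X_i\beta,y_i)+\beta^\top\Lambda(P)\beta .$$

Finally, let $k=1$ and $Y=\mathbb R$. A rule is *regression equivariant* if replacing all $y_i$ by $y_i+X_ib$ translates $A(P)$ by $b$. It is *scale equivariant* if multiplying all labels by $\lambda>0$ multiplies $A(P)$ by $\lambda$. The following counterpart of Steinwart et al. (2014, Theorem 11) leads to the M-estimators of Huber (1973).

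**Corollary 11** *Let $A$ be well-posed, regression equivariant, and satisfy (E), (P), (C), and (S). Then $A=A_S$ with $S(t,y)=\rho(y-t)$ for a continuous $\rho$. If $A$ is also scale equivariant, then $\rho(r)=c_+(r^+)^p+c_-(r^-)^p$ for some $p>0$ and $c_\pm\ge0$.*

## 6. Stability

In view of Theorem 7 and the results on voting, one might expect (S) to be redundant. It is not.

**Proposition 12** *For $k=1$ and $Y=\{0,1\}$, there is a well-posed rule satisfying (E), (P), and (C) that is neither $A_S$ for a continuous $S$ nor $Z_V$ for a paramonotone $V$.*

The example minimizes a loss with a very slowly growing pole. We do not know whether, in Theorem 6, dropping (S) always leaves a rule that minimizes an extended-valued loss.

## Appendix A. Proofs for Section 3

We begin with notation used in all appendices. Observations and samples in dimension two are called *planar*. We write a planar observation as $(a,b,y)$, where $a,b\in\mathbb R^k$ are the columns of its matrix. A function of planar observations is extended linearly to finitely supported signed measures. For a sample $P$ in dimension $d$ and $\beta,\beta'\in\mathbb R^d$, we put
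$$P\langle\beta,\beta'\rangle:=\sum_ip_i\,\delta_{(X_i\beta,\,X_i\beta',\,y_i)} .$$
This is $P\circ g$ for the map with $ge_1=\beta$ and $ge_2=\beta'$.

**Proof [Theorem 4]** Let $h(t,x,y):=\max_{v\in V(t,y)}\langle v,x\rangle$. This function is locally bounded and upper semicontinuous in $(t,x)$, and
$$\beta\in Z_V(P)\iff h(P\langle\beta,v\rangle)\ge0\ \text{ for all }v\in\mathbb R^d. \tag{2}$$
Hence $Z_V$ satisfies (C), and so does $A_S$ by continuity. For both rules, (E) and the inclusion "$\supset$" in (P) are immediate.

Now let $A$ be either rule. We claim that there is a continuous $\varphi$ with $\varphi(a,b,y)=-\varphi(b,a,y)$ such that
$$\beta\in A(P)\ \Longrightarrow\ \varphi(P\langle\beta,\beta'\rangle)\ge0,\ \text{ with equality only if }\beta'\in A(P). \tag{3}$$
For $A_S$, take $\varphi(a,b,y):=S(b,y)-S(a,y)$. For $Z_V$, consider
$$u(s):=h(t+sx,x,y),\qquad l(s):=-h(t+sx,-x,y). \tag{4}$$
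Monotonicity gives
$$l(s)\le u(s)\le l(s')\qquad\text{for }s<s', \tag{5}$$
so $l=u$ outside a countable set. Therefore $\varphi(t,t+x,y):=\int_0^1u(s)\,ds$ is antisymmetric. It is upper semicontinuous by Fatou's lemma, and hence continuous by antisymmetry.

To check (3), write $t_i:=X_i\beta$ and $x_i:=X_i(\beta'-\beta)$, and choose $v_i\in V(t_i,y_i)$ with $\sum p_iX_i^\top v_i=0$. The corresponding functions in (4) satisfy $u_i\ge\langle v_i,x_i\rangle$ on $[0,1]$, which gives the inequality. In the case of equality, $u_i=\langle v_i,x_i\rangle$ on $[0,1)$ whenever $p_i>0$. Paramonotonicity then yields $v_i\in V(t_i+sx_i,y_i)$ for $s<1$, and closedness extends this to $s=1$. Thus the whole segment $[\beta,\beta']$ lies in $Z_V(P)$. This proves (3). It also proves convexity, since equality holds whenever $\beta$ and $\beta'$ both lie in $Z_V(P)$.

If $\beta\in A(P)\cap A(Q)$ and $\beta'\in A(aP+bQ)$, then $a\varphi(P\langle\beta,\beta'\rangle)+b\varphi(Q\langle\beta,\beta'\rangle)\le0$. Both terms must vanish, and (P) follows from (3). Finally, samples $B_n$ violating (S) would give
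$$\varphi\bigl((B_n+P_n')\langle\beta,\beta'\rangle\bigr)\le0\le\varphi\bigl((B_n+P_n)\langle\beta,\beta'\rangle\bigr).$$
Cancelling $B_n$ and taking limits yields $\varphi(Q\langle\beta,\beta'\rangle)\le0$, contrary to (3). ■

## Appendix B. Two General Lemmas

In Appendices B–D, the rule $A$ is well-posed and satisfies (E), (P), and (C).

By (P), we have $A(cP)=A(P)$ for $c>0$. Together with (E), this shows that Definition 5 remains true for any basis $(u_j)$ in place of $(\pi_j)$ and any positive lower bound on the $c_j$.

We call $(P_n)$ an *anchored sequence* if $P_n=P_n'+c\sum_jN\circ u_j$, where $c$ and the basis are fixed and $(P_n')$ converges. Solutions along such a sequence exist, are bounded, and cluster only at solutions of the limit. In particular, $A(P)$ is non-empty and compact for anchored $P$.

For a linear form $u\ne0$, we have $A(N\circ u)=\{u=1\}$. For $b\neq0$, we choose a basis with $u_j(b)=1$ for all $j$ and put $N_b:=\sum_jN\circ u_j$. This sample is anchored, and $A(N_b)=\{b\}$.

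**Lemma 13** *If $g$ is linear and $g\gamma\in A(P)$, then $\gamma\in A(P\circ g)$. In particular, $\beta\in A(P)$ implies $e_1\in A(P\langle\beta,\beta'\rangle)$ for all $\beta'$.*

**Proof** For $\varepsilon>0$, the map $g_\varepsilon(\gamma,z):=g\gamma+\varepsilon z$ is surjective, so $(\gamma,0)\in A(P\circ g_\varepsilon)$. By (C), this also holds for $\varepsilon=0$. Now apply (E) to the projection $(\gamma,z)\mapsto\gamma$. ■

The next lemma reduces the representation of $A$ to an inclusion.

**Lemma 14** *Let $A'=A_S$ for some $S$, or $A'=Z_V$ for a monotone $V$. If $A\subset A'$ and $A'(N)=\{1\}$, then $A=A'$.*

**Proof** We first show that $0\ne b\in A'(Q)$ implies $A'(Q+\varepsilon N_b)\subset\{b\}$. This is clear for $A_S$. For $Z_V$, monotonicity and $Z_V(N)=\{1\}$ give $f\cdot(c-1)>0$ for all $c\ne1$ and $f\in F_N(c)$. If $b'\neq b$, every element of $F_{N_b}(b')$ therefore has a positive inner product with $b'-b$, while every element of $F_Q(b')$ has a non-negative one. So $b'$ is not a solution.

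Now let $\beta\in A'(P)$. We apply the above to $b:=(1,\beta)$ and $Q:=P\circ\pi$, where $\pi(r,z):=z$. Since $A(Q+\varepsilon N_b)$ is non-empty, it equals $\{b\}$. Letting $\varepsilon\to0$ gives $b\in A(Q)$, that is, $\beta\in A(P)$. ■

## Appendix C. Proofs for Rules with a Non-convex Solution Set

Throughout this appendix, some anchored sample has a non-convex solution set. Our first goal is to construct the switch. Stability is not used before Lemma 17.

**Lemma 15** *For $n\in\{2,3\}$, there are an anchored sample $G_n$ on some space $(\mathbb R^m)^n$ and a linear map $U:(\mathbb R^m)^n\to\mathbb R^n$ such that*
$$U(A(G_n))=\{e_1,\dots,e_n\}.$$
*Moreover, permuting the $n$ blocks leaves $G_n$ unchanged and permutes the coordinates of $U$ accordingly.*

**Proof** Let $\mathcal K$ be the family of all affine images of sets $A(G)$ with $G$ anchored. Its members are compact. Placing samples on separate blocks of coordinates and applying (E) and (P) shows that $\mathcal K$ is closed under products.

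Taking the product with $A(N)$ adds a coordinate $r$ that equals $1$ on the solution set. There, every affine function is the restriction of a linear form, and every non-trivial affine equation can be written as $u=1$ with a linear form $u\ne0$. Adding $N\circ u$ imposes this equation, provided that some solution satisfies it. Hence $\mathcal K$ is closed under non-empty intersections with affine subspaces. Intersecting a product with the diagonal shows that it is also closed under non-empty intersections of its members.

A compact non-convex set contains two points such that the open segment between them misses the set. Intersecting with the line through these points, we find $J\in\mathcal K$ with $J\subset\mathbb R$, $\pm1\in J$, and $J\cap(-1,1)=\emptyset$. For $J':=J\cap(-J)$ and $R:=\max J'$, we get
$$J'\cap R^{-1}J'=\{-1,1\}\in\mathcal K .$$
Consequently, there are an anchored $G$ on some $\mathbb R^m$ and a linear form $u$ with $u(A(G))=\{0,1\}$.

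Let $\mathrm{pr}_j$ be the projection onto the $j$th block, and define
$$U:=(u\circ\mathrm{pr}_j)_{j\le n},\qquad G_n:=\sum_jG\circ\mathrm{pr}_j+N\circ\Bigl(\sum_ju\circ\mathrm{pr}_j\Bigr).$$
By (P), $A(G_n)$ consists of those $\gamma\in A(G)^n$ for which exactly one $u(\gamma_j)$ equals $1$. ■

For a planar signed measure $Q$, let $Q^\tau$ be the measure obtained by exchanging the two columns. We call $Q$ *symmetric* if $Q^\tau=Q$.

**Lemma 16** *Let $Q$ be a sample in dimension $n\in\{2,3\}$. Then there is an index $i$ with the following property. For every $j\ne i$, there are $a_\ell\to e_i$, $b_\ell\to e_j$, and symmetric samples $B_\ell$ such that*
$$e_1\in A\bigl(B_\ell+Q\langle a_\ell,b_\ell\rangle\bigr)\qquad\text{for all }\ell .$$

**Proof** Choose $\gamma_\ell\in A(G_n+\ell^{-1}Q\circ U)=A(\ell G_n+Q\circ U)$. Along a subsequence, $\gamma_\ell$ converges to a point of $A(G_n)$, and thus $a_\ell:=U\gamma_\ell\to e_i$ for some $i$.

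Let $\sigma$ exchange the blocks $i$ and $j$. Then $b_\ell:=U\sigma\gamma_\ell\to e_j$. Moreover, $B_\ell:=\ell\,G_n\langle\gamma_\ell,\sigma\gamma_\ell\rangle$ is symmetric, because $G_n\circ\sigma=G_n$ and $\sigma^2=\mathrm{id}$. Now apply Lemma 13. ■

Although the weight of the switch tends to infinity, its contribution $B_\ell$ is exactly symmetric. This suggests working modulo symmetric samples.

Let $\mathcal D$ be the set of planar samples $Q$ for which there are $Q_\ell\to Q$ and symmetric samples $B_\ell$ with $e_1\in A(B_\ell+Q_\ell)$. By (P), $\mathcal D$ is a convex cone. By Lemma 16, it contains $Q$ or $Q^\tau$ for every planar sample $Q$. We call a planar sample $M$ *decisive* if $e_1\in A(M)$ and $e_2\notin A(M)$.

**Lemma 17** *Assume (S), and let $M$ be decisive.*

*i) There is no $Q\in\mathcal D$ for which $Q+M$ is symmetric.*

*ii) If $Q_\ell\to Q$ and $Q-M$ is symmetric, then $Q_\ell\in\mathcal D$ for all large $\ell$.*

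**Proof** *i).* Suppose that $Q$ is such a sample, and take $Q_\ell$ and $B_\ell$ from the definition of $\mathcal D$. By (E) and (P), respectively,
$$e_2\in A(B_\ell+Q_\ell^\tau),\qquad e_1\in A(B_\ell+Q_\ell+M).$$
Here $Q_\ell^\tau\to Q^\tau$ and $Q_\ell+M\to Q+M=Q^\tau+M^\tau$. Since $A(M^\tau)$ contains $e_2$ but not $e_1$, this violates (S).

*ii).* Suppose that $Q_\ell\notin\mathcal D$ along a subsequence. For each such $Q_\ell$, Lemma 16 must hold with $i=2$. We thus find $a_\ell$ and $b_\ell$ within $1/\ell$ of $e_2$ and $e_1$, and symmetric $B_\ell$, such that $e_1\in A(B_\ell+Q_\ell\langle a_\ell,b_\ell\rangle)$. Since $Q_\ell\langle a_\ell,b_\ell\rangle\to Q^\tau$, we obtain $Q^\tau\in\mathcal D$. But $Q^\tau+M=(Q-M)^\tau+M^\tau+M$ is symmetric, contrary to *i)*. ■

**Proof [Theorem 6]** *A linear comparison.* Let $E$ be the space of finitely supported planar signed measures, let $\Sigma\subset E$ be the subspace of symmetric ones, and put $\mathcal C:=\mathcal D+\Sigma$. Since $-Q\equiv Q^\tau$ modulo $\Sigma$, every element of $E$ is congruent to a sample. Hence $\mathcal C$ is a convex cone with $\mathcal C\cup(-\mathcal C)=E$.

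We fix the decisive sample $M:=N_{e_1}\in\mathcal D$ and define
$$\varphi(\mu):=\sup\{c\in\mathbb R:\mu-cM\in\mathcal C\},\qquad\mu\in E .$$
Part *i)* of Lemma 17 gives $-cM\notin\mathcal C$ for $c>0$, so $\varphi(0)=0$ and $\varphi(M)=1$. Part *ii)* gives $M+Q/\ell\in\mathcal D$ for every sample $Q$ and large $\ell$, so $\varphi>-\infty$.

The map $\varphi$ is superadditive and positively homogeneous. In particular, $\varphi(\mu)+\varphi(-\mu)\le0$, and $\varphi$ is finite. If $c>\varphi(\mu)$, then $\mu-cM\notin\mathcal C$, hence $-\mu+cM\in\mathcal C$, and thus $\varphi(-\mu)\ge-c$. Therefore $\varphi$ is odd, and hence linear. It is non-negative on $\mathcal C$ and vanishes on $\Sigma$.

Furthermore,
$$\varphi(M')>0\quad\text{for every decisive }M', \tag{6}$$
because $M'+M^\tau/\ell\in\mathcal D$ for large $\ell$, while $\varphi(M^\tau)=-1$.

*Continuity.* Write $\varphi(\alpha):=\varphi(\delta_\alpha)$. Let $\alpha_\ell\to\alpha$ be planar observations with a common label, and let $c>0$. By Lemma 17 *ii)*, both $cM+\delta_{\alpha_\ell}+\delta_\alpha^\tau$ and $cM+\delta^\tau_{\alpha_\ell}+\delta_\alpha$ eventually belong to $\mathcal D$. Hence $|\varphi(\alpha_\ell)-\varphi(\alpha)|\le c$ for large $\ell$.

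*From comparisons to scores.* Fix $t_1,t_2,t_3\in\mathbb R^k$ and $y\in Y$. Let $Q$ be the three-dimensional sample consisting of three observations of weight one and label $y$, whose matrices are the cyclic rearrangements of $(t_1,t_2,t_3)$. For every $i$, with indices modulo 3,
$$Q\langle e_i,e_{i+1}\rangle=W:=\delta_{(t_1,t_2,y)}+\delta_{(t_2,t_3,y)}+\delta_{(t_3,t_1,y)},\qquad Q\langle e_i,e_{i-1}\rangle=W^\tau .$$
By Lemma 16, both $W$ and $W^\tau$ lie in $\mathcal D$, so $\varphi(W)=0$. The continuous function $S(t,y):=\varphi(0,t,y)$ therefore satisfies
$$\varphi(a,b,y)=S(b,y)-S(a,y).$$

*The representation.* If $\beta\in A(P)$, then $P\langle\beta,\beta'\rangle\in\mathcal D$ by Lemma 13, and so $R_{S,P}(\beta)\le R_{S,P}(\beta')$. Thus $A\subset A_S$. For $c\ne1$, the sample $N\langle1,c\rangle$ has the solution set $\{\gamma_1+c\gamma_2=1\}$ and is therefore decisive. By (6), we get $A_S(N)=\{1\}$, and Lemma 14 yields $A=A_S$.

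*Uniqueness.* Let $S'$ be continuous with $A\subset A_{S'}$, and put $\varphi'(a,b,y):=S'(b,y)-S'(a,y)$. Then $\varphi'$ vanishes on $\Sigma$ and, by continuity, is non-negative on $\mathcal D$. The definition of $\varphi$ gives $\varphi'(\mu)\ge\varphi'(M)\varphi(\mu)$. Applying this also to $-\mu$, we find $\varphi'=\varphi'(M)\varphi$, which is (1). ■

## Appendix D. Proofs for Rules with Convex Solution Sets

In this appendix, $A(P)$ is convex for all anchored $P$.

We repeatedly use the following *intermediate value principle*. Let $\lambda\mapsto J_\lambda$, $\lambda\in[0,1]$, be a bounded map with closed graph whose values are non-empty intervals. If $J_0$ meets $(-\infty,c]$ and $J_1$ meets $[c,\infty)$, then some $J_\lambda$ contains $c$. Indeed, the sets of $\lambda$ for which $J_\lambda$ meets these half-lines are closed, non-empty, and cover $[0,1]$, so they intersect.

Our first goal is to fix one coordinate, so that translations become available. We write parameters as $(r,z)\in\mathbb R\times\mathbb R^m$ and call a sample *passive* if its predictions depend only on $r$. Let
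$$I(P):=\{z:(1,z)\in A(P+C)\text{ for some passive }C\}.$$

**Lemma 18**

*i) If $C$ is passive and $A(P+C)$ meets $\{r=1\}$, then $I(P)=\{z:(1,z)\in A(P+C)\}$.*

*ii) The map $I$ satisfies (P). If $g(r,z)=(r,rz_0+Lz)$ with $L$ invertible, then $I(P\circ g)=\{z:z_0+Lz\in I(P)\}$.*

*iii) For anchored $P$, the set $I(P)$ is non-empty, compact, and convex. Along an anchored sequence $P_n\to P$, points $z_n\in I(P_n)$ are bounded and cluster only in $I(P)$.*

**Proof** *i).* Let $(1,z)\in A(P+C)$ and $(1,z')\in A(P+C')$, with $C'$ passive. The involution $\sigma(r,w):=(r,r(z+z')-w)$ exchanges these points and fixes passive samples. By (E) and (P),
$$A(P+P\circ\sigma+C+C')=A(P+C)\cap A(P\circ\sigma+C')\ni(1,z).$$
The left side is $\sigma$-invariant, so $(1,z')\in A(P+C)$.

*ii).* This follows from *i)*, (P), and (E).

*iii).* We claim that, for all large $K$ and all $n$,
$$A(P_n+K\,N\circ(2r))\subset\{r<1\},\qquad A(P_n+K\,N\circ(r/2))\subset\{r>1\}.$$
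If the first inclusion fails, there are $K_j\to\infty$, indices $n_j$, and solutions with $r\ge1$. We may assume that $(n_j)$ is constant or tends to infinity. The form $2r$ and $m$ of the anchoring forms constitute a basis, so the solutions are bounded by well-posedness. After dividing the samples by $K_j$, (C) shows that their cluster points lie in $A(N\circ(2r))=\{r=1/2\}$, a contradiction. The second inclusion is analogous.

Fix such a $K$ and put $C_\lambda:=K\bigl((1-\lambda)N\circ(2r)+\lambda N\circ(r/2)\bigr)$. By the intermediate value principle, $A(P_n+C_{\lambda_n})$ meets $\{r=1\}$ for some $\lambda_n\in[0,1]$. By *i)*, this slice is $I(P_n)$. All assertions now follow by passing to subsequences along which $\lambda_n$ converges. ■

For planar samples, we write the parameter as $(r,s)$, so that $(t,x,y)$ predicts $rt+sx$. We put $M_s:=N_{(1,s)}$, which gives $I(M_s)=\{s\}$. Let $\mathcal U$ be the set of anchored planar samples with $I(P)\subset(0,\infty)$, and let $\mathcal L$ be the set of all other anchored planar samples. The convexity argument in the next proof adapts Steinwart et al. (2014, Lemma 14), who credit Lambert.

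**Lemma 19** *There is a function $h$ of planar observations with $h<0$ on $\mathcal U$ and $h\ge0$ on $\mathcal L$. Every $h'$ with $h'\le0$ on $\mathcal U$ and $h'\ge0$ on $\mathcal L$ is a non-negative multiple of $h$.*

**Proof** We first show that both cones are convex. Suppose that a sample $R\in\mathcal U$ lies between $P,Q\in\mathcal L$. By the intermediate value principle, each of the segments $[P,R]$ and $[R,Q]$ contains a sample with $0\in I$. Pooling gives $0\in I(R)$, which is false.

Next, let $P,Q\in\mathcal U$, and suppose that $s\in I(P+Q)$ for some $s\le0$. For small $\varepsilon>0$, we have $Q':=Q+\varepsilon M_s\in\mathcal U$, and $R:=(P+Q')/2$ satisfies $I(R)=\{s\}$. Choose $c>0$ below $I(P)\cup I(Q')$. Both $[P,R]$ and $[R,Q']$ contain a sample with $c\in I$. Hence $c\in I(R)$, again a contradiction.

Now fix a finite set of observations containing the supports of $M_1$ and $M_{-1}$, and let $O$ be the open orthant of strictly positive weights on it. By Lemma 18, $\mathcal U\cap O$ is open and non-empty, and $\mathcal L\cap O$ has interior points near $M_{-1}$. These two convex cones partition $O$. Separating them gives a linear $h$ that takes both signs on $O$ and satisfies $\mathcal U\cap O=\{h<0\}\cap O$.

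Pick $Q\in O$ with $h(Q)>0$, and let $P$ be an anchored sample in the closed orthant. If $P\in\mathcal U$, then $P+\varepsilon Q\in\mathcal U$ for small $\varepsilon$, so $h(P)<0$. If $P\in\mathcal L$, then $P+\varepsilon Q\in\mathcal L$ for all $\varepsilon>0$, so $h(P)\ge0$.

Any $h'$ as in the statement vanishes on $\{h=0\}\cap O$ and is thus a non-negative multiple of $h$ on this orthant. The normalization $h(M_1)=-1$ therefore makes the functionals for different finite sets compatible. ■

By Lemma 13, $\beta\in A(P)$ implies $0\in I(P\langle\beta,v\rangle+\varepsilon M_0)$ for all $\varepsilon>0$. Consequently,
$$\beta\in A(P)\ \Longrightarrow\ h(P\langle\beta,v\rangle)\ge0\ \text{ for all }v. \tag{7}$$

**Lemma 20** *There is a monotone $V$ with $h(t,x,y)=\max_{v\in V(t,y)}\langle v,x\rangle$. Moreover, $h(t_*,x_*,y_*)=-h(t_*,-x_*,y_*)=1$ for some $(t_*,x_*,y_*)$.*

**Proof** By Lemma 18, adding a passive sample $C$ to an anchored one does not change $I$. Thus $h(M_1+cC)<0\le h(M_{-1}+cC)$ for all $c>0$, and hence $h(t,0,y)=0$. Rescaling $s$ preserves $\mathcal U$ and $\mathcal L$, so Lemma 19 gives constants $\chi(c)>0$ with
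$$h(t,cx,y)=\chi(c)\,h(t,x,y),\qquad c>0 .$$

*A threefold symmetry.* Let $x_0+x_1+x_2=0$, let $\sigma$ be the rotation of $\mathbb R^2$ by $120^\circ$, and let $L$ be the linear map with $L\sigma^je_1=x_j$. Let $Q$ consist of the three observations with label $y$ and predictions $rt+L\sigma^jz$. Let $B$ be an anchored sample that is invariant under $(r,z)\mapsto(r,\sigma z)$. Then $I(Q+\varepsilon B)$ is non-empty, convex, and $\sigma$-invariant, so it contains $0$. We apply (7) at $(1,0)$ in the direction $(0,e_1)$, where the passive part contributes nothing. Letting $\varepsilon\to0$ gives
$$h(t,x_0,y)+h(t,x_1,y)+h(t,x_2,y)\ge0. \tag{8}$$

*A reflection.* Put $P:=\delta_{(t,x,y)}+\delta_{(t,-x,y)}$ and $M:=M_0+M_0\circ\mathrm{diag}(1,-1)$. The interval $I(P+\varepsilon M)$ is symmetric and thus contains $0$. Pooling with $\varepsilon M$ yields
$$I(P+2\varepsilon M)=\{0\}. \tag{9}$$
Composing with $(r,s)\mapsto(r,r-s)$ turns this sample into an element of $\mathcal U$. Letting $\varepsilon\to0$, we obtain
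$$h(t+x,-x,y)+h(t-x,x,y)\le0. \tag{10}$$
By (8) and (10), the functions $u$ and $l$ defined by (4) satisfy (5). In particular, they are non-decreasing and agree outside a countable set.

*Homogeneity.* Since $h\neq0$, one of these functions $u$ is non-zero on a half-line. Hence $h(t_*,x_*,y_*)=-h(t_*,-x_*,y_*)\neq0$ for some observation. Applying (8) there to the triples $\pm(ax_*,bx_*,-(a+b)x_*)$ gives $\chi(a+b)=\chi(a)+\chi(b)$. As $\chi>0$ and $\chi(1)=1$, we conclude that $\chi(c)=c$. Replacing $x_*$ by a suitable multiple gives the stated normalization.

*Upper semicontinuity.* We have $h(M_{-1})>0$, because $M_{-1}+\varepsilon M_1\in\mathcal L$ for small $\varepsilon$. Let $\alpha_n\to\alpha$ be observations with a common label and $h(\alpha_n)\ge c$. Choose a positive combination $B$ of $M_1$ and $M_{-1}$ with $h(B)=-c$. Then $B+\delta_{\alpha_n}\in\mathcal L$, and Lemma 18 *iii)* gives $B+\delta_\alpha\in\mathcal L$. Thus $h(\alpha)\ge c$.

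*Subadditivity.* For $x:=x_1+x_2$ and $s>0$, (8) and (5) give
$$h(t+sx,x_1,y)+h(t+sx,x_2,y)\ge l(s)\ge u(0)=h(t,x,y).$$
By upper semicontinuity, the outer inequality persists for $s=0$.

Thus $h(t,\cdot,y)$ is finite and sublinear, and so it is the support function of a non-empty compact convex set $V(t,y)$. Upper semicontinuity gives local boundedness and a closed graph, and (10) gives monotonicity. ■

**Proof [Theorem 7]** *The representation.* By (2) and (7), $A\subset Z_V$. For $c\ne1$, the anchored sample $N\langle c,1-c\rangle+N\circ r$ has the single solution $(1,1)$, so it lies in $\mathcal U$. Hence $h(N\langle c,1-c\rangle)<0$, and $c\notin Z_V(N)$. Lemma 14 now yields $A=Z_V$.

*Paramonotonicity.* Since $F_N(2)\subset(0,\infty)$ and $F_N(1/2)\subset(-\infty,0)$, passive samples can cancel any $r$-component of $F_P(1,z)$. Therefore $z\in I(P)$ if and only if some element of $F_P(1,z)$ has a vanishing $z$-component.

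Let $v\in V(a,y)$ and $w\in V(b,y)$ satisfy $\langle v-w,b-a\rangle=0$, and fix $x\in\mathbb R^k$. For parameters $(r,s,q)\in\mathbb R^3$, let $P$ consist of three observations of weight one, with labels $y,y,y_*$ and predictions
$$ra+s(b-a)+qx,\qquad rb+s(a-b),\qquad rt_*-q\langle v,x\rangle x_* .$$
Let $\tilde P$ be the same sample with $q$ replaced by $-q$. Note that $\langle v_*,x_*\rangle=1$ for all $v_*\in V(t_*,y_*)$.

Selecting $v$ and $w$ for the first two observations shows that $(s,q)=(0,0)$ lies in $I(P)\cap I(\tilde P)$. Selecting $w$ and $v$ shows that $(1,0)\in I(P+\tilde P)$, since the $q$-components cancel. By pooling, $(1,0)\in I(P)$. The $q$-component then provides $w'\in V(b,y)$ with $\langle v,x\rangle=\langle w',x\rangle\le h(b,x,y)$. As $x$ was arbitrary, $v\in V(b,y)$.

*The case $k=1$.* By (5) and upper semicontinuity, $h(t,1,y)$ and $-h(t,-1,y)$ are the right and left derivatives of the convex function $S(t,y):=\int_0^th(s,1,y)\,ds$. Thus $V=\partial_tS$ and $Z_V=A_S$.

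*Uniqueness.* Let $S'$ be continuous with $A\subset A_{S'}$. Then every point of $I(P)$ minimizes $s\mapsto R_{S',P}(1,s)$. Applying this to (9) and letting $\varepsilon\to0$ gives $2S'(t,y)\le S'(t+x,y)+S'(t-x,y)$. Hence $S'$ is convex in $t$.

Let $h'(t,x,y)$ be its directional derivative. Then $h'(P)$ is the right derivative at $0$ of the convex function $R_{S',P}(1,\cdot)$. It is therefore non-positive on $\mathcal U$ and non-negative on $\mathcal L$. Lemma 19 gives $h'=ah$, that is, $\partial_tS'=aV$. ■

## Appendix E. Proofs for Sections 5 and 6

**Proof [Corollary 10]** By Corollary 8, $A=A_S$. Some $S(\cdot,y)$ with $y\ne*$ is non-constant. Otherwise, $A(P)$ would depend only on $\Lambda(P)$, and $A(N)$ would be symmetric about $0$.

For $c\ne0$, let $S'$ agree with $S$ except that $S'(t,*):=c^{-2}S(ct,*)$. Replacing $p\,\delta_{(X,*)}$ by $c^{-2}p\,\delta_{(cX,*)}$ preserves $\Lambda$, so $A_{S'}=A$. Hence (1) holds, and the non-constant label forces $a=1$. This gives $S(c,*)-S(0,*)=\lambda c^2$ with $\lambda:=S(1,*)-S(0,*)$. Finally, $A(\delta_{(1,*)})=\{0\}$ implies $\lambda>0$, and we divide $S$ by $\lambda$. ■

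**Proof [Corollary 11]** Write $A=A_S$. We regard $A$ as a rule with labels $(y,c)\in\mathbb R^2$ that ignores $c$, and we claim that $A\subset A_{S'}$ for $S'(t,(y,c)):=S(t+c,y+c)$.

Let $\beta\in A(P)$. After adding a dummy coordinate, we may assume $\beta\ne0$. Put $P':=P+\varepsilon N_\beta$, with $c=0$ on the new observations, so that $A(P')=\{\beta\}$. Introduce a further parameter $q$, and let $\hat P$ have the weights of $P'$, predictions $X_i\gamma+c_iq$, and labels $y_i+c_i$.

As $K\to\infty$, solutions $(\gamma_K,q_K)$ of $\hat P+K\,N\circ q$ are bounded, and a subsequence converges to some $(\gamma,1)$. Comparing them with $(\gamma',q_K)$ for arbitrary $\gamma'$ shows that $\gamma\in A_{S'}(P')$. By regression equivariance, $(\gamma_K,q_K-1)$ solves the problem in which the labels $y_i$ are restored and the added term still depends only on $q$. The same comparison now shows that $\gamma\in A_S(P')$. Hence $\gamma=\beta$, and $\varepsilon\to0$ proves the claim.

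By (1), $S(t+c,y+c)=aS(t,y)+\kappa(y,c)$. Setting $c=0$ gives $a=1$. Setting $c=-y$ gives the first assertion with $\rho(r):=S(-r,0)-S(0,0)$.

Under scale equivariance, $\rho(\lambda\,\cdot)$ represents the same rule, so $\rho(\lambda r)=a(\lambda)\rho(r)$. The function $a$ is positive, continuous, and multiplicative. Thus $a(\lambda)=\lambda^p$, and continuity of $\rho$ at $0$ gives $p>0$. If $c_+$ or $c_-$ were negative, adding one heavily weighted observation to $N$ would make the risk unbounded below, contrary to well-posedness. ■

**Proof [Proposition 12]** Let
$$S(t,0):=(t-1)^2,\qquad S(t,1):=w(t):=\log\log(e+1/|t|),$$
where $w(0):=\infty$. Let $R_P$ be the risk with all observations $(0,1)$ omitted, and put $A(P):=\arg\min R_P$. The function $R_P$ is continuous with values in $[0,\infty]$ and finite outside finitely many hyperplanes. Hence (E) and (P) hold. For fixed $c>0$, the difference $w(ct)-w(t)$ is bounded on $t\neq0$ and tends to $0$ as $t\to0$.

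*Closed graph.* Let $P_n\to P$ and $A(P_n)\ni\beta_n\to\beta$. Passing to a subsequence, we may assume that each row $X_{ni}$ is either always zero, or never zero and has a convergent direction. For the non-zero rows with label $1$ that tend to $0$, we subtract the constant $p_{ni}w(|X_{ni}|)$ from $R_{P_n}$.

The modified risks converge to $R_P$ outside finitely many hyperplanes. Since $w$ decreases in $|t|$, their lower limit along $\beta_n$ is at least $R_P(\beta)$. Thus $R_P(\beta)\le R_P(\beta')$ for a dense set of $\beta'$, and hence for all $\beta'$.

*Well-posedness.* Take $N:=\delta_{(1,0)}$. The risks in Definition 5 have the form $q+W$, where $q$ is convex, $q(\beta)\ge|\beta-\mathbf 1|^2$, and $q(\mathbf 1)$ is uniformly bounded. The function $W$ is a sum of at most $m$ terms $p_iw(X_i\beta)$ with bounded weights, where $m\geq1$ is fixed. In particular, a minimizer $\beta$ exists.

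Put $\beta_j:=\mathbf 1+\frac{j}{2m}(\beta-\mathbf 1)$ for $j=0,\dots,m$. Since $X_i$ is affine along this line, the inequality $|X_i\beta_j|<|X_i\beta|/(1+4m)$ holds for at most one $j$. Hence there is a $j$ for which it fails for every $i$, and then $W(\beta_j)\le W(\beta)+C$ with a uniform constant $C$. Minimality gives $q(\beta)\le q(\beta_j)+C$, and convexity yields $q(\beta)\le q(\mathbf 1)+2C$.

*No representation.* The anchored sample $\delta_{(1,0)}+\delta_{(-1,0)}+\delta_{(1,1)}$ has a symmetric solution set that misses $0$. So $A$ is not a paramonotone $Z_V$, and Lemma 15 provides a switch $G_2$ with its map $U$.

Suppose that $A=A_{S'}$ for a continuous $S'$. Let $Q$ be the planar sample $\delta_{(0,1,1)}+KN_{e_1}$. For large $K$,
$$R_{S',Q}(e_1)<R_{S',Q}(e_2),\qquad\text{whereas}\qquad R_Q(e_2)<R_Q(e_1)=\infty .$$
Choose $\gamma_\ell\in A(G_2+\ell^{-1}Q\circ U)$. Along a subsequence, $U\gamma_\ell\to e_i$ for some $i$. The points of $A(G_2)$ minimize both risks of $G_2$, and comparing $\gamma_\ell$ with them gives
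$$R_{S',Q}(U\gamma_\ell)\le R_{S',Q}(e_1),\qquad R_Q(U\gamma_\ell)\le R_Q(e_2).$$
The first inequality forces $i=1$ and the second forces $i=2$, a contradiction. ■
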